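# Exact Conditions for Local Superlinear Convergence of the Primal-Dual Active Set Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider quadratic problems in $L^2$ with a unilateral pointwise bound and a bounded, self-adjoint, coercive Hessian $A$. Hintermüller, Ito, and Kunisch proved local superlinear convergence of the primal-dual active set strategy when $A$ is a multiple of the identity plus an operator from $L^2$ to $L^p$, $p>2$. We replace this hypothesis by necessary and sufficient conditions. Local superlinear convergence, uniform in the initialization, holds for all data if and only if $A$ is a multiplication operator plus an operator mapping the unit ball to a set with uniformly integrable squares. It holds for all strictly complementary data if and only if every principal pivot transform of $A$ is asymptotically diagonal on small sets. If the second condition fails, then after an arbitrarily small compact perturbation of $A$ even ordinary local superlinear convergence fails for some strictly complementary data. The second condition is strictly weaker than the first. For a control problem governed by the Airy equation it gives superlinear convergence under strict complementarity, although the usual slant differentiability estimate is false at the solution.

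**Key words.** complementarity problems, active set methods, superlinear convergence, norm gap, principal pivot transform

## 1. Introduction

We study the problem

$$
\text{(P)}\qquad \min\ \tfrac12(y,Ay)-(f,y)\quad\text{subject to } y\le\psi
$$

in the real space $L^2(\Omega)$, where $\Omega$ is a finite measure space and $f,\psi\in L^2(\Omega)$. Throughout we assume that

$$
\text{(H1)}\qquad A\in\mathcal L(L^2(\Omega))\text{ is self-adjoint and }(Ay,y)\ge\gamma\|y\|^2\text{ for some }\gamma>0 .
$$

Hintermüller, Ito, and Kunisch [HIK] identified the primal-dual active set strategy for (P) with a semismooth Newton method. Their Theorem 4.1 gives local superlinear convergence if

$$
\text{(H2)}\qquad A=\beta+C,\quad \beta>0,\quad C\in\mathcal L(L^2(\Omega),L^p(\Omega)),\quad p>2,
$$

and $f,\psi\in L^p(\Omega)$. Our purpose is to determine how far (H2) can be relaxed without changing the algorithm.

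The role of (H2) is to supply the norm gap under which the max-operation is slantly differentiable. A norm gap also underlies the theories of Ulbrich [U] and Schiela [S]. Later results on mesh independence [HU] and globalization [W] assume semismoothness. For the wave equation, superlinear convergence is proved in [KKV] for distributed and Neumann control, and for Dirichlet control with strong damping.

In the negative direction, [HIK, Prop. 4.1] and [U] show that the norm gap cannot simply be omitted from the differentiability statements. These examples concern the nonlinearity and do not determine for which $A$ the iteration converges superlinearly. Papadopoulos and Hintermüller [PH] analyze the loss of superlinear convergence for obstacle and Signorini problems, whose operators are unbounded in $L^2$. We know of no earlier condition on $A$ that is both necessary and sufficient.

Let $|E|$ be the measure of a set $E$, let $E^c$ be its complement, and let $\chi_E$ denote both its indicator function and multiplication by that function. All sets are measurable and are identified up to null sets. We write $x^k=(y^k,\lambda^k)$ for the primal-dual iterates and $x^*=(y^*,\lambda^*)$ for the solution, and we use the Hilbert norm on pairs. The data are *strictly complementary* if $\psi-y^*+\lambda^*>0$ a.e.

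**Definition 1.** The method is *locally superlinearly convergent* if for every $x^0$ near $x^*$ we have $x^k\to x^*$ and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$. It is *uniformly superlinear* if

$$
Q:=\limsup_{x^0\to x^*}\frac{\|x^2-x^*\|}{\|x^1-x^*\|}=0\qquad(0/0:=0).
$$

We always have $\|x^1-x^*\|=O(\|x^0-x^*\|)$; see Lemma 2.2. Hence $Q=0$ means that for each $\eta>0$ there is a ball of initial values on which $\|x^{k+1}-x^*\|\le\eta\|x^k-x^*\|$ for all $k\ge1$. This implies local superlinear convergence, and it is the property that the proof in [HIK] establishes.

**Definition 2.** For $M\in\mathcal L(L^2(\Omega))$ let

$$
\omega(M;\delta)=\sup\{\|\chi_FM\chi_E\| : E\cap F=\emptyset,\ |E\cup F|\le\delta\}.
$$

We call $M$ *asymptotically diagonal* if $\omega(M;\delta)\to0$ as $\delta\to0$.

Let $A^I$ be the principal pivot transform of $A$ with respect to $I\subset\Omega$, recalled in section 2. Our two conditions are

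$$
\text{(U)}\qquad A=a+C\ \text{ with } a\in L^\infty(\Omega)\ \text{ and }\ \sup_{|E|\le\delta}\|\chi_EC\|\to0\ \text{ as }\delta\to0,
$$

$$
\text{(D)}\qquad A^I\text{ is asymptotically diagonal for every } I\subset\Omega .
$$

We have (H2) $\Rightarrow$ (U) $\Rightarrow$ (D), and neither implication can be reversed.

The paper is organized as follows. Section 2 expresses one step of the method in terms of $A^I$. In section 3 we prove two-sided bounds for the worst case of $Q$. We then show that (D) is equivalent to uniform superlinear convergence for all strictly complementary data. It is also equivalent to ordinary local superlinear convergence for all such data and all compact perturbations of $A$ that preserve (H1). In section 4 we show that (U) is equivalent to uniform superlinear convergence for all data, and we discuss examples. Two longer constructions are given in Appendix A.

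## 2. The primal-dual active set strategy as a pivoting method

The solution $x^*$ is characterized by

$$
Ay^*+\lambda^*=f,\qquad y^*\le\psi,\quad\lambda^*\ge0,\quad(\lambda^*,y^*-\psi)=0 .
$$

For $I\subset\Omega$ let $x(I)=(y,\lambda)$ be the unique solution of

$$
Ay+\lambda=f,\qquad \lambda=0\text{ on }I,\qquad y=\psi\text{ on }I^c .
$$

Fix any $c>0$.

**Primal-dual active set algorithm.**

(i) Choose $x^0\in L^2(\Omega)^2$ and set $k=0$.

(ii) Set $I_k=\{\lambda^k+c(y^k-\psi)\le0\}$.

(iii) Set $x^{k+1}=x(I_k)$, increase $k$, and go to (ii).

In finite dimensions this is a block principal pivoting method [JP]. We use the associated transform, which goes back to Tucker; see [T].

Let $\mathcal M_\Lambda$ be the set of bounded operators $M$, not necessarily self-adjoint, with

$$
\|\xi\|^2+\|M\xi\|^2\le\Lambda\,(M\xi,\xi)\quad\text{for all }\xi .
$$

From now on $\Lambda=(1+\|A\|^2)/\gamma\ge2$, so that $A\in\mathcal M_\Lambda$.

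For $M\in\mathcal M_\Lambda$ and $S\subset\Omega$, the operator $\chi_SM+\chi_{S^c}$ is block triangular with coercive diagonal blocks, hence invertible. The *principal pivot transform* $M^S$ is defined by

$$
M^S(\chi_SM+\chi_{S^c})=\chi_S+\chi_{S^c}M. \tag{2.1}
$$

Thus the graph of $M^S$ arises from that of $M$ by exchanging the two components on $S$. In block form,

$$
M^S=\begin{pmatrix}M_{SS}^{-1}&-M_{SS}^{-1}M_{SS^c}\\ M_{S^cS}M_{SS}^{-1}&M_{S^cS^c}-M_{S^cS}M_{SS}^{-1}M_{SS^c}\end{pmatrix}. \tag{2.2}
$$

For $E\subset Z$ put $\nu(M;E,Z)=\max\{\|\chi_{Z\setminus E}M\chi_E\|,\|\chi_EM\chi_{Z\setminus E}\|\}$. The next lemma holds for any value of $\Lambda$.

**Lemma 2.1.** *Let $M,N\in\mathcal M_\Lambda$.*

(i) *We have $M^S\in\mathcal M_\Lambda$, $(M^S)^T=M^{S\triangle T}$, and $\|\xi\|^2+\|M\xi\|^2\le\Lambda^2\|\xi\|^2$.*

(ii) *We have*

$$
N^S-M^S=(\chi_{S^c}-N^S\chi_S)(N-M)(\chi_{S^c}+\chi_SM^S), \tag{2.3}
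$$

*and both outer factors have norm at most $\Lambda$.*

(iii) *If $S\cup E\subset Z$, then $\nu(M^S;E,Z)\le\Lambda^2\nu(M;E,Z)$. In particular, $\omega(M^S;\delta)\le\Lambda^2\omega(M;\delta+|S|)$.*

*Proof.* (i) Exchanging the components of a pair on $S$ preserves their inner product and the norm of the pair. Two exchanges compose to the exchange on the symmetric difference. The last inequality follows from $\|\xi\|^2+\|M\xi\|^2\le\Lambda\|\xi\|\|M\xi\|$.

(ii) Subtracting (2.1) for $M$ from (2.1) for $N$ gives

$$
(N^S-M^S)(\chi_SM+\chi_{S^c})=(\chi_{S^c}-N^S\chi_S)(N-M).
$$

Since the exchange is an involution, $(\chi_SM+\chi_{S^c})^{-1}=\chi_{S^c}+\chi_SM^S$. The outer factors in (2.3) have norms at most $(1+\|N^S\|^2)^{1/2}$ and $(1+\|M^S\|^2)^{1/2}$. By (i) these are at most $\Lambda$.

(iii) Let $s=1-2\chi_E$ and $N=sMs$. Then $N^S=sM^Ss$ and $2\nu(M;E,Z)=\|\chi_Z(N-M)\chi_Z\|$, and likewise for $M^S$. Multiply (2.3) by $\chi_Z$ on both sides. Because $S\subset Z$, the middle factor can then be replaced by $\chi_Z(N-M)\chi_Z$. This proves the first claim. For the second take $Z=E\cup F\cup S$. ∎

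For given data set

$$
w=\psi-y^*+\lambda^*\ge0,\qquad P=\{y^*<\psi\},\qquad B=\{w=0\}.
$$

Thus $P$ is the inactive set and $B$ is the biactive set. The *wrong set* and the *residual* of $I$ are

$$
S(I)=(I\triangle P)\setminus B,\qquad r(I)=w\chi_{S(I)} .
$$

**Lemma 2.2.** *Let $S=S(I)$, $r=r(I)$, and $h=A^Ir$. Let $I'$ be the set that step* (ii) *produces from $x(I)$, and let $S'=S(I')$.*

(i) *We have $\|x(I)-x^*\|^2=\|r\|^2+\|h\|^2$. Hence $\|r\|\le\|x(I)-x^*\|\le\Lambda\|r\|$.*

(ii) *A point of $S$ belongs to $S'$ if $h<0$, and does not if $h>0$. A point outside $S\cup B$ belongs to $S'$ if $h>w$, and does not if $h<w$.*

(iii) *There is a constant $\kappa$, depending only on $c$, with $\|r(I_0)\|\le\kappa\|x^0-x^*\|$. Conversely, for every $I$ and $\eta>0$ there is an $x^0$ with $I_0=I$ and $\|x^0-x^*\|\le\kappa\|r(I)\|+\eta$.*

*Proof.* Write $x(I)=(y,\lambda)$ and $b=\psi-y+\lambda$. Exchanging components on $I$ turns $(\psi-y,\lambda)$ into $(0,b)$ and $(\psi-y^*,\lambda^*)$ into $(r,w-r)$. The difference of the two original pairs lies in the graph of $A$. Therefore

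$$
b=w-r-h, \tag{2.4}
$$

and (i) follows. A point lies in $I\triangle I'$ if $b<0$, and does not if $b>0$. Together with (2.4) this gives (ii).

For (iii) let $v^*=\lambda^*+c(y^*-\psi)$ and define $v^0$ analogously. On $S(I_0)$ we have $v^0v^*\le0$, so $\min(1,c)\,w\le|v^*|\le|v^0-v^*|$ there. For the converse, keep $y^0=y^*$ and change $\lambda^*$ only on $S(I)\cup B$, in such a way that $v^0$ equals a small positive multiple of $\chi_{I^c}-\chi_I$ on that set. ∎

For later use we note that any $w\ge0$ in $L^2(\Omega)$ and any set $I^*$ can be realized by data. Given $f$, put

$$
\lambda^*=w\chi_{\Omega\setminus I^*},\qquad y^*=A^{-1}(f-\lambda^*),\qquad\psi=y^*+w\chi_{I^*}. \tag{2.5}
$$

## 3. Convergence analysis: The strictly complementary case

We start with estimates that allow an arbitrary biactive set, since they are also needed in section 4. For disjoint sets $P,B$ define

$$
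\omega_{P,B}(\delta)=\sup\{\omega(A^I;\delta):P\subset I\subset P\cup B\},\qquad \omega_{P,B}=\lim_{\delta\downarrow0}\omega_{P,B}(\delta).
$$

The following lemma provides disjoint configurations on which the method takes a slow step, even in the presence of small disturbances. It is proved in Appendix A.

**Lemma 3.1.** *Let $0<\varepsilon<\omega_{P,B}$ and $\zeta=\varepsilon/(64\Lambda^2)$. There exist $\delta>0$ and, for $n\ge1$,*

- *sets $I_n$ with $P\subset I_n\subset P\cup B$,*
- *pairwise disjoint sets $Z_n$ with $\sum|Z_n|\le\delta/2$, and subsets $S_n\subset Z_n$ of positive measure,*
- *functions $w_n$, positive on $Z_n$ and zero elsewhere, with $\|w_n\|\le2$,*

*such that the following holds with $r_n=w_n\chi_{S_n}$. If $J$ agrees with $I_n$ on $Z_n$, if $|J\triangle I_n|\le\delta$, and if $\|h-A^Jr_n\|\le\zeta$, then*

$$
\|w_n\chi_T\|\ge\frac{\varepsilon}{16\Lambda},\quad\text{where } T=(S_n\cap\{h<0\})\cup((Z_n\setminus S_n)\cap\{h>w_n\}).
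$$

**Theorem 3.1.** *Assume* (H1).

(i) *Consider data with inactive set $P$ and biactive set $B$. Let $e_k=\|x^k-x^*\|$ and*

$$
m(e)=\sup\{|E|:E\cap B=\emptyset,\ \|w\chi_E\|\le e\}.
$$

*Then $m(e)\to0$ as $e\to0$, and for every initialization*

$$
e_{k+1}\le2\Lambda^4\,\omega_{P,B}\big(2m(e_k)\big)\,e_k,\qquad k\ge1. \tag{3.1}
$$

*In particular, $Q\le2\Lambda^4\omega_{P,B}$.*

(ii) *For all disjoint $P,B$ and every $f$ there is a bound $\psi$ such that the biactive set is contained in $B$ and $Q\ge\omega_{P,B}/(40\Lambda^2)$.*

*Proof.* (i) For every $t>0$ we have $m(e)\le|\{0<w<t\}|+e^2/t^2$, so $m(e)\to0$.

Use the notation of Lemma 2.2 with $I=I_{k-1}$. On $S'\setminus S$ we have $w\le h$. Thus $\|w\chi_{S\cup S'}\|\le e_k$ and $|S\cup S'|\le m(e_k)$. With $\omega=\omega(A^I;m(e_k))$ it follows that

$$
\|w\chi_{S'\setminus S}\|\le\|\chi_{S'\setminus S}A^Ir\|\le\omega\|r\| .
$$

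On $S\cap S'$ we have $h\le0$. For $\rho=w\chi_{S\cap S'}$, coercivity gives

$$
\Lambda^{-1}\|\rho\|^2\le(A^I\rho,\rho)=(h,\rho)-(A^I(r-\rho),\rho)\le\omega\|r\|\|\rho\|,
$$

because $r-\rho$ and $\rho$ have disjoint supports in $S$. Consequently $\|r(I')\|\le2\Lambda\omega\|r\|$ and $e_{k+1}\le2\Lambda^2\omega e_k$.

Finally, $I=J\triangle S$ with $J=P\cup(I\cap B)$. Lemma 2.1(iii) yields $\omega\le\Lambda^2\omega(A^J;2m(e_k))$, which proves (3.1). The bound on $Q$ follows with Lemma 2.2(iii).

(ii) If $\omega_{P,B}=0$, any strictly complementary data will do. Otherwise apply Lemma 3.1 with $\varepsilon=\frac45\omega_{P,B}$ and let $Z=\bigcup Z_n$. Let $I^*$ agree with $I_n\triangle S_n$ on each $Z_n$ and with $P$ outside $Z$. Define the data by (2.5) with

$$
w=\sum_n2^{-n}w_n+\chi_{\Omega\setminus(Z\cup B)} .
$$

The biactive set is $B\setminus Z$.

Let $J_n$ agree with $I^*$ on $Z\setminus Z_n$ and with $I_n$ elsewhere. Then $S(J_n)=S_n$ and $r(J_n)=2^{-n}r_n$, and $J_n$ is admissible in Lemma 3.1. The error of $x(J_n)$ is at most $2^{1-n}\Lambda$. By Lemmas 2.2 and 3.1, the error of the next iterate is at least $2^{-n}\varepsilon/(16\Lambda)$. By Lemma 2.2(iii) the sets $J_n$ are produced by initial values tending to $x^*$. Hence $Q\ge\varepsilon/(32\Lambda^2)$. ∎

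**Theorem 3.2.** *Under* (H1) *the following statements are equivalent.*

(i) *$A$ satisfies* (D).

(ii) *The method is uniformly superlinear for all strictly complementary data $f,\psi\in L^2(\Omega)$.*

(iii) *For every compact $K$ such that $A+K$ satisfies* (H1), *the method for $A+K$ is locally superlinearly convergent for all strictly complementary data.*

*If* (D) *fails, then* (iii) *is violated by operators $K$ of arbitrarily small norm.*

*Proof.* Condition (D) says that $\omega_{P,\emptyset}=0$ for all $P$. Thus (i) and (ii) are equivalent by Theorem 3.1 with $B=\emptyset$.

If $K$ is compact, then so is $K'=(A+K)^I-A^I$, by (2.3). A compact operator satisfies $\sup_{|F|\le\delta}\|\chi_FK'\|\to0$ as $\delta\to0$. Hence (D) passes from $A$ to $A+K$, and (i) implies (iii). The converse and the last assertion are proved in Appendix A. ∎

*Remark 3.1.* The perturbation in (iii) cannot be omitted. For $(Ay)(t)=2y(t)-y(-t)$ on $(-1,1)$, the problem splits into two-dimensional problems with an M-matrix. Each has four possible active sets, so by [HIK, Thm. 3.2] every run terminates within four steps. But $A=A^\emptyset$ is not asymptotically diagonal. By Theorem 3.2, local superlinear convergence is destroyed in this example by arbitrarily small compact perturbations.

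## 4. The general case

Without strict complementarity, $I_k$ need not stabilize on the biactive set. Condition (D) is then required uniformly in $I$. We show that this uniformity determines the structure of $A$. Put

$$
\varpi(\delta)=\sup_{|E|\le\delta}\|\chi_{E^c}A\chi_E\| .
$$

**Theorem 4.1.** *Under* (H1) *the following statements are equivalent.*

(i) *The method is uniformly superlinear for all $f,\psi\in L^2(\Omega)$.*

(ii) *$\varpi(\delta)\to0$ as $\delta\to0$.*

(iii) *$A$ satisfies* (U).

*Proof.* By Theorem 3.1, statement (i) is equivalent to $\omega_{\emptyset,\Omega}=0$. Lemma 2.1(iii) with $Z=\Omega$ and the symmetry of $A$ give

$$
\omega_{\emptyset,\Omega}(\delta)\le\Lambda^2\varpi(\delta). \tag{4.1}
$$

Thus (ii) implies (i).

*(i) implies (ii).* Suppose that $\omega_{\emptyset,\Omega}=0$, but that $\|\chi_{E_n^c}A\chi_{E_n}\|>\varepsilon>0$ with $|E_n|\to0$. The strict inequality persists when a set of sufficiently small measure is removed from $E_n$. After passing to a subsequence and removing the later sets from the earlier ones, we may therefore assume that the $E_n$ are disjoint. Choose unit vectors $u_n$ supported in $E_n$ such that $g_n=\chi_{E_n^c}Au_n$ satisfies $\varepsilon<\|g_n\|\le\|A\|$.

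We first find pairs $g_n,g_m$ that nearly coincide on a set of substantial measure. Let $t=\varepsilon/(2|\Omega|^{1/2})$ and $F_n=\{|g_n|>t\}$. Then $F_n\cap E_n=\emptyset$ and $\|\chi_{F_n}Au_n\|\ge\varepsilon/2$. Since $A$ is asymptotically diagonal, $\liminf|F_n|>0$. By Chebyshev's inequality there is a $t'$ with

$$
\liminf|\{t\le|g_n|\le t'\}|>0.
$$

Set $\theta=1/(8\Lambda^2)$ and cover $[-t',-t]\cup[t,t']$ by finitely many intervals of the form $[s-\theta|s|,s+\theta|s|]$, $s\ne0$. Along a subsequence we obtain fixed numbers $s\neq0$ and $\alpha>0$ such that

$$
G_n=\{|g_n-s|\le\theta|s|\}\quad\text{satisfies}\quad|G_n|\ge\alpha .
$$

The sum of any $k$ of the functions $\chi_{G_n}$ has squared norm at least $k^2\alpha^2/|\Omega|$. The diagonal terms contribute at most $k|\Omega|$. Hence there are pairs $n\ne m$, with both indices arbitrarily large, for which $J=G_n\cap G_m$ satisfies $|J|\ge\alpha^2/(2|\Omega|)$.

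The set $J$ is disjoint from $E_n\cup E_m$. By (2.2) and the symmetry of $A$,

$$
(Au_n,u_m)-(A^Ju_n,u_m)=(A^J\chi_Jg_n,\chi_Jg_m). \tag{4.2}
$$

The left-hand side is at most $2\omega_{\emptyset,\Omega}(|E_n\cup E_m|)$, which tends to zero. With $\sigma=|s||J|^{1/2}$ we have $\|\chi_Jg_n\|\ge(1-\theta)\sigma$ and $\|\chi_J(g_n-g_m)\|\le2\theta\sigma$. The right-hand side of (4.2) is therefore at least

$$
(1-\theta)\Big(\frac{1-\theta}{\Lambda}-2\Lambda\theta\Big)\sigma^2\ge\frac{\sigma^2}{2\Lambda}\ge\frac{s^2\alpha^2}{4\Lambda|\Omega|}.
$$

This is a contradiction.

*(iii) implies (ii).* The operator $C=A-a$ is self-adjoint, so $\|\chi_{E^c}A\chi_E\|\le\|C\chi_E\|=\|\chi_EC\|$.

*(ii) implies (iii).* We use an averaging argument familiar from operator algebras; compare [JoP]. For commutators we have $\|[A,\chi_E]\|=\|\chi_{E^c}A\chi_E\|$. If $s$ is a measurable function with values $\pm1$, then

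$$
A-sAs=-s[A,s],\qquad \chi_E[A,s]=[A,\chi_Es]-[A,\chi_E]s .
$$

Since $\chi_Es$ is a difference of indicators of subsets of $E$, we obtain

$$
\|\chi_E(A-N)\|\le3\varpi(|E|) \tag{4.3}
$$

for $N=sAs$. The bound extends to the closed convex hull of these operators in the weak operator topology.

This hull is compact, and the commuting continuous affine maps $N\mapsto sNs$ leave it invariant. By the Markov–Kakutani theorem they have a common fixed point $N$. It commutes with every $\chi_E$, so it is multiplication by $a=N1\in L^\infty(\Omega)$. Now (4.3) gives (U). ∎

*Remark 4.1.* Under (H2), Hölder's inequality gives $\|\chi_EC\|\le|E|^{1/2-1/p}\|C\|_{\mathcal L(L^2,L^p)}$. Thus Theorem 4.1 contains [HIK, Thm. 4.1], with the initialization $\lambda^0=f-Ay^0$ on which the proof there is based. It also covers data that are merely in $L^2(\Omega)$, variable weights $a$, and arbitrary compact $C$. The requirement on $C$ in (U) says that $\{|Cy|^2:\|y\|\le1\}$ is uniformly integrable. Such operators are called L-weakly compact [MN].

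*Remark 4.2.* If $\|A-A_0\|\le\eta$ and $A_0$ satisfies (U), then (4.1) and Theorem 3.1 give $Q\le2\Lambda^6\eta$ for all data. Local linear convergence therefore persists under small perturbations that have no smoothing property.

The first example shows that (D) reaches beyond the semismooth Newton argument.

*Example 1.* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, $\Sigma=(0,T)\times\mathbb T$, $u_d\in L^2(\mathbb T)$, and $\beta>0$. We control both the initial value and the source of the Airy equation:

$$
\begin{cases}\text{minimize}&\tfrac12\|u(T)-u_d\|^2_{L^2(\mathbb T)}+\tfrac\beta2\|y\|^2\\ \text{subject to}&u_t+u_{xxx}=y_1\text{ in }\Sigma,\quad u(0)=y_0,\quad y=(y_0,y_1)\le\psi .\end{cases} \tag{4.4}
$$

Here $\Omega$ is the disjoint union of $\mathbb T$ and $\Sigma$. Let $U:L^2(\mathbb T)\to L^2(\Sigma)$ map an initial value to the free solution, and put $Vg=(g,Ug)$. The evolution is an orthogonal group. Hence $U^*Ug=Tg$, and Duhamel's formula gives $A=\beta+VV^*$.

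*Condition* (D) *holds.* We use a counting argument in the manner of Zygmund [Z]. For $E\subset\Sigma$, the matrix of $U^*\chi_EU$ in the Fourier basis has entries

$$
\frac1{2\pi}\int_Ee^{i(n-m)x+i(n^3-m^3)t}\,dx\,dt .
$$

For $n\neq m$, the map $(n,m)\mapsto(n-m,n^3-m^3)$ is at most two-to-one. Bessel's inequality, applied on time intervals of length at most $2\pi$, shows that

$$
U^*\chi_EU=\frac{|E|}{2\pi}+K_E,\qquad\|K_E\|_{\rm HS}\le c_T|E|^{1/2}, \tag{4.5}
$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. In particular, $\|\chi_EU\|\to0$ as $|E|\to0$.

Solving (2.1) for $A=\beta+VV^*$ gives

$$
A^I=m_0+m_-V(1+\beta^{-1}V^*\chi_IV)^{-1}V^*m_+,
$$

where $m_0=\beta^{-1}\chi_I+\beta\chi_{I^c}$ and $m_\pm=\chi_{I^c}\pm\beta^{-1}\chi_I$. We have $V^*\chi_IV=\chi_{I\cap\mathbb T}+U^*\chi_{I\cap\Sigma}U$. By (4.5), the inverse above is therefore a multiplication operator $b$ on $\mathbb T$ plus a compact operator.

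With $V_0g=(g,0)$, the operator $V_0bV_0^*$ is a multiplication operator on $\Omega$, and $\|\chi_Z(V-V_0)\|\to0$ as $|Z|\to0$. Thus $A^I$ is asymptotically diagonal. By Theorem 3.2, the method for (4.4) is uniformly superlinear for every $\beta>0$ and all strictly complementary data.

*Condition* (U) *fails.* For each $E\subset\mathbb T$ of positive measure, $\|\chi_\Sigma A\chi_E\|=\sqrt T$. By Theorems 4.1 and 3.1(ii), there is a bound $\psi$ with $Q>0$. Strict complementarity thus cannot be dropped from the preceding statement.

*The slant differentiability estimate fails.* Take any splitting $A=a+C$ with $a\in L^\infty(\Omega)$ positive. As in [HIK], it leads to the reduced equation

$$
a(y-\psi)+\max(0,Cy-f+a\psi)=0 .
$$

For strictly complementary data, $v=Cy^*-f+a\psi$ is nonzero a.e. Let $E\subset\mathbb T$ have positive measure and put $h=(0,-\frac2TU(v\chi_E))$. Then $Ch=-2v$ on $E$, and hence

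$$
\big\|\max(0,v+Ch)-\max(0,v)-\chi_{\{v+Ch>0\}}Ch\big\|\ge\|v\chi_E\|=\tfrac{\sqrt T}2\|h\| .
$$

Since $h\to0$ as $|E|\to0$, the derivative that generates the method is not a slanting function at $y^*$. This holds for every such splitting and all strictly complementary data.

*Example 2.* Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded domain. Consider the cost $\frac12\|\nabla u-u_d\|^2_{L^2(\mathbb R^d)}+\frac\beta2\|y\|^2$, where $-\Delta u=\partial_1y$ in $\mathbb R^d$ and $y$ is extended by zero. Then $A=\beta+\chi_\Omega R\chi_\Omega$, where $R$ has the symbol $\xi_1^2/|\xi|^2$.

Away from the origin, the kernel of $R$ is a nonzero multiple of $(|x|^2-dx_1^2)|x|^{-d-2}$. Hence $\chi_FR\chi_E\ne0$ for suitable disjoint balls. Its norm does not change when both balls are translated and dilated together. So (D) fails for every $\beta>0$, and there are strictly complementary data with $Q>0$.

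*Remark 4.3.* The necessity of (U) in Theorem 4.1 refers to uniform superlinear convergence. Suppose one asks only for ordinary local superlinear convergence, for all data and all compact perturbations preserving (H1). Then our results show that (U) is sufficient and (D) is necessary. They do not decide the cases in between.

## Appendix A

*Proof of Lemma 3.1.* Choose sets $P\subset I_n\subset P\cup B$ and disjoint pairs $E_n,F_n$ with $|E_n\cup F_n|\to0$, such that $M_n=A^{I_n}$ satisfies $\|\chi_{F_n}M_n\chi_{E_n}\|>\varepsilon$. By splitting into positive and negative parts we find unit vectors $\xi_n\ge0$, supported in $E_n$, for which

$$
g_n=\chi_{F_n}M_n\xi_n\quad\text{satisfies}\quad\varepsilon/2<\|g_n\|\le\Lambda .
$$

Put $\rho_n=\xi_n+\frac1{4\Lambda}\max(0,-g_n)$ and $h_n=M_n\rho_n$. Then

$$
\|h_n\|\le2\Lambda,\qquad\|\chi_{F_n}h_n-g_n\|\le\tfrac14\|g_n\| . \tag{A.1}
$$

We next isolate the sets on which $h_n$ concentrates, as in the subsequence splitting of Kadec and Pełczyński [KP]. Along a subsequence there are $\delta>0$ and sets $Y_n\supset E_n\cup F_n$, with $|Y_n|\to0$, such that

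$$
\|\chi_Vh_n\|\le\zeta\quad\text{whenever }V\cap Y_n=\emptyset,\ |V|\le\delta. \tag{A.2}
$$

To see this, start with $Y_n=E_n\cup F_n$. If no $\delta$ works, then along a subsequence there are sets $V_n$, disjoint from $Y_n$, with $|V_n|\to0$ and $\|\chi_{V_n}h_n\|>\zeta$. Add $V_n$ to $Y_n$ and repeat. Each repetition increases $\|\chi_{Y_n}h_n\|^2$ by more than $\zeta^2$, so by (A.1) the process stops.

Pass to a further subsequence such that $\sum|Y_n|\le\delta/2$ and such that $\rho_n$, $g_n$, and $h_n$ have norm at most $\zeta$ on $W_n=\bigcup_{m>n}Y_m$. Set

$$
Z_n=Y_n\setminus W_n,\qquad S_n=Z_n\cap\{\rho_n>0\}.
$$

On $Z_n$ let $w_n=\xi_n+|g_n|/(4\Lambda)$ wherever this is positive. On the rest of $Z_n$ let $w_n$ be a positive constant, so small that $\|w_n\|\le2$. Then $r_n=\chi_{Z_n}\rho_n$. Hence $\|r_n\|\ge1-\zeta>0$ and $\|M_nr_n-h_n\|\le\Lambda\zeta$.

Let $J$ and $h$ be as in the lemma and put $V=J\triangle I_n$. Since $V\cap Y_n\subset W_n$, (A.2) gives $\|\chi_Vh_n\|\le2\zeta$, and so $\|\chi_VM_nr_n\|\le2\Lambda\zeta$. Because $r_n$ vanishes on $V$, (2.1) yields

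$$
A^Jr_n=\chi_{V^c}M_nr_n-A^J\chi_VM_nr_n .
$$

Therefore

$$
\|\chi_{Z_n}(h-h_n)\|\le(1+\Lambda+2\Lambda^2)\zeta\le\varepsilon/16\le\|g_n\|/8.
$$

With (A.1) we obtain $\|\chi_{Z_n\cap F_n}(h-g_n)\|\le\frac38\|g_n\|$. For $G=Z_n\cap F_n\cap\{|h-g_n|<|g_n|/2\}$ it follows that

$$
\|\chi_Gg_n\|^2\ge\|g_n\|^2-\tfrac9{16}\|g_n\|^2-\zeta^2\ge\tfrac14\|g_n\|^2 .
$$

A point of $G$ with $g_n<0$ lies in $S_n$ and satisfies $h<0$. A point of $G$ with $g_n>0$ lies outside $S_n$ and satisfies $h>g_n/2>w_n$. Thus $G\subset T$, and $\|w_n\chi_T\|\ge\|g_n\|/(8\Lambda)\ge\varepsilon/(16\Lambda)$. ∎

*Completion of the proof of Theorem 3.2.* Suppose that $A^P$ is not asymptotically diagonal. We construct one perturbed problem that has non-superlinear runs starting arbitrarily close to its solution. The perturbation steers these runs into the configurations of Lemma 3.1.

*Step 1: Setting.* Apply Lemma 3.1 with $B=\emptyset$, so that $I_n=P$. Put

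$$
Z=\bigcup Z_n,\qquad I^*=P\triangle\bigcup S_n,\qquad M_0=A^{I^*},\qquad s=1-2\chi_{I^*}.
$$

Write $D^\sharp=sD^*s$. By (2.2), an operator $M\in\mathcal M_{2\Lambda}$ satisfies $M^\sharp=M$ if and only if $M^{I^*}$ is self-adjoint.

Fix $\tau_0>0$ so small that $160\Lambda^2\tau_0\le\zeta$ and that $\|M-M_0\|\le10\tau_0$ implies $M\in\mathcal M_{2\Lambda}$. We shall construct a positive $w\in L^2(\Omega)$, equal to $1$ outside $Z$, and an operator

$$
M=M_0+\sum_l(D_l+D_l^\sharp),\qquad D_l\text{ of finite rank},\qquad\sum_l\|D_l\|\le5\tau_0 .
$$

By (2.3), $K=M^{I^*}-A$ is then compact and self-adjoint, with $\|K\|\le40\Lambda^2\tau_0$. Moreover $A+K$ satisfies (H1), and

$$
\|M^S-M_0^S\|\le\zeta/4\quad\text{for all }S. \tag{A.3}
$$

The data are given by (2.5) for $A+K$. They are strictly complementary.

We describe an iterate by its wrong set $S$, so that $I=I^*\triangle S$ and $(A+K)^I=M^S$. Let $z=z(S)$ be the function supported in $S$ with $Mz=w$ on $S$. For $r=w\chi_S$ we have $M^Sr=z+\chi_{S^c}Mz$. By (2.4), the next wrong set, called the *successor* of $S$, is determined pointwise by $z$, $Mz$, and $w$. A point outside $S$ belongs to it if $Mz>w$, and does not if $Mz<w$. Since $M\in\mathcal M_{2\Lambda}$,

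$$
\|z\|\le2\Lambda\|r\|,\qquad\|r\|\le2\Lambda\|z\|,\qquad(w,z)=(r,z)=(Mz,z)\ge\Lambda^{-1}\|r\|\|z\|. \tag{A.4}
$$

*Step 2: Extending a run.* A stage of the construction consists of

- a partial sum $M$;
- a reserve $R=\bigcup_{m\ge n}Z_m$;
- the values of $w$ on $R^c$, with $w$ temporarily set to zero on $R$;
- a finite list of subsets of $R^c$, arranged in chains.

We require that the vectors $z$ of the listed sets be linearly independent and satisfy $\chi_RMz=0$. Initially $M=M_0$, $R=Z$, and the list is empty. Every operator $D$ added later has its range in $L^2(R)$, so $D^\sharp$ vanishes on $L^2(R^c)$. Hence the listed vectors $z$ and the functions $\chi_{R^c}Mz$ never change afterwards.

Let $S$ be the last set of a chain and $z$ its vector. The part $S^0$ of its successor that lies in $R^c$ is already determined. Let $\varphi$ be supported in $R^c$ and satisfy

$$
(\varphi,z)>0,\qquad(\varphi,z')\le0\quad\text{for all other listed vectors }z'. \tag{A.5}
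$$

The *extension by $\varphi$* has two parts.

First add $D+D^\sharp$ to $M$, where $D=(\varphi,\cdot)\,r_n$. Put $w=\eta w_n$ on $Z_n$, where $\eta$ is either $\frac12(\varphi,z)$ or $\frac14(\varphi,z)$. Now $Mz>w$ on $S_n$ and $Mz<w$ on $Z_n\setminus S_n$. For the other vectors, $Mz'\le0<w$ on $Z_n$. Append $S^+=S^0\cup S_n$ to the chain.

The vector $z^+=z(S^+)$ is affine in $\eta$. The coefficient of $\eta$ is $M_{S^+S^+}^{-1}r_n$, which has positive inner product with $r_n$. For at least one of the two values of $\eta$ we therefore have $\chi_{S_n}z^+\ne0$. We choose this value, which preserves linear independence.

Second, let $\Pi$ be the orthogonal projection onto the span of all listed vectors, including $z^+$. For $n'>n$ put $R'=\bigcup_{m\ge n'}Z_m$ and $D'=-\chi_{R'}M\Pi$. Since $\Pi$ has finite rank, $\|D'\|\to0$ as $n'\to\infty$. Take $n'$ large, add $D'+D'^\sharp$ to $M$, and put $w=1$ on $Z_m$ for $n<m<n'$. This is a stage with reserve $R'$.

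A new chain is started in the same way, with $S^0=\emptyset$, $D=0$, and an arbitrarily small $\eta>0$.

Once $S$ has been extended, $Mz(S)\le0<w$ holds on all parts of $R\setminus Z_n$ as they leave the reserve. Hence $S^+$ is the successor of $S$ in the final problem.

By linear independence, (A.5) has solutions of arbitrarily small norm. In the $l$th operation of the construction we require $\|D'\|\le2^{-l}\tau_0$, and also $\eta\le2^{-l}\tau_0$ if a chain is started. We call an extension *cheap* if $\|\varphi\|\le2^{-l}\tau_0$. The remaining extensions will satisfy $\sum\|\varphi\|\le\tau_0$.

These conventions give $\sum\|D_l\|\le5\tau_0$. In an extension, (A.4) gives $\eta\le\Lambda\|\varphi\|\|w\|$. Since $\|w\|\le|\Omega|^{1/2}+2\sum\eta$ and $8\Lambda\tau_0\le1$, induction shows that at all stages

$$
\|w\|\le W:=2|\Omega|^{1/2}+4.
$$

*Step 3: Forcing a slow step.* Let $\sigma=\min\{\zeta/(4\Lambda),(\delta/2)^{1/2}\}$. Call an extension *forcing* if

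$$
\|w\chi_{S^0}\|\le\sigma\min(\eta,1).
$$

In this case $J=I^*\triangle S^+$ agrees with $P$ on $Z_n$. Since $w=1$ outside $Z$, we also have $|J\triangle P|\le|Z|+|S^0\setminus Z|\le\delta$. For the final $M$, the function $h=\eta^{-1}M^{S^+}(w\chi_{S^+})$ satisfies

$$
\|h-A^Jr_n\|\le\zeta/2+2\Lambda\sigma\le\zeta
$$

by (A.3). By Lemmas 2.2 and 3.1, the successor of $S^+$ has residual norm at least $\eta\varepsilon/(16\Lambda)$. The residual norm of $S^+$ is at most $3\eta$. A forcing extension thus produces a quotient of consecutive residual norms of at least $\varepsilon/(48\Lambda)$.

*Step 4: An alternative.* Let $\tau>0$ and

$$
\vartheta=\min\{1/(4\Lambda),\ \sigma\tau/(128\Lambda^2)\}.
$$

We claim the following for any stage and any chain. After finitely many cheap extensions of this chain, either a quotient of two consecutive new residual norms exceeds $\vartheta$, or a forcing extension with $\|\varphi\|\le\tau$ is possible.

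Suppose that cheap extensions, continued indefinitely, produce sets $T_1,T_2,\dots$ with vectors $z_k$ and residuals $\rho_k$ such that $\|\rho_{k+1}\|\le\vartheta\|\rho_k\|$ for all $k$. Put

$$
\hat z_k=\frac{z_k}{\|z_k\|},\qquad p_k=\frac{\rho_k}{\|\rho_k\|}\,\chi_{T_k\setminus\bigcup_{j>k}T_j}.
$$

The part of $\rho_k$ removed here has norm at most $\sum_{j>k}\|\rho_j\|\le\|\rho_k\|/(2\Lambda)$. By (A.4), $(\hat z_k,p_k)\ge1/(2\Lambda)$. Moreover $(\hat z_j,p_k)=0$ for $j>k$.

Let $(v_k)$ be the Gram–Schmidt orthonormalization of $(\hat z_k)$, and let $d_k=(v_k,\hat z_k)>0$. The $p_k$ are orthogonal and have norm at most one, so

$$
(2\Lambda)^{-k}\le\det\big[(\hat z_i,p_j)\big]_{i,j\le k}\le d_1\cdots d_k .
$$

Consequently $d_k\ge1/(4\Lambda)$ for infinitely many $k$.

Let $\theta_k=\max|(v_k,z')|/(w,z')$, where $z'$ ranges over the finitely many vectors listed before $T_1$. The denominators are fixed, and they are positive by (A.4). Since $v_k\rightharpoonup0$, we have $\theta_k\to0$. Choose $k$ with

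$$
d_k\ge\frac1{4\Lambda},\qquad\theta_kW\le\frac1{8\Lambda},\qquad\|\rho_k\|\le\sigma.
$$

At the stage where $T_k$ is the last set of the chain, put $\varphi=\frac\tau2(v_k-\theta_kw)$. Then $\|\varphi\|\le\tau$, condition (A.5) holds with $z=z_k$, and

$$
(\varphi,z_k)\ge\frac{\tau\|z_k\|}{16\Lambda}\ge\frac{\tau\|\rho_k\|}{32\Lambda^2}.
$$

The set $S^0$ does not depend on $\varphi$ and is contained in $T_{k+1}$. Hence $\|w\chi_{S^0}\|\le\vartheta\|\rho_k\|\le\sigma\min(\eta,1)$. The extension by $\varphi$ is forcing, and the claim is proved.

*Step 5: Conclusion.* We build chains $i=1,2,\dots$ in rounds, assigning infinitely many rounds to each chain. A chain is started in its first round. Suppose that $j-1$ earlier rounds for chain $i$ have ended with a forcing extension. In its next round apply Step 4 with $\tau=2^{-i-j}\tau_0$. Stop when a quotient exceeds $\vartheta$, or else end the round with the forcing extension. These extensions satisfy $\sum\|\varphi\|\le\tau_0$, as required.

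Every $Z_m$ eventually leaves the reserve. In the limit we obtain $M$ and $w>0$ as specified in Step 1, and each chain is an infinite run of the method with nonzero residuals.

If infinitely many rounds of a chain end with a forcing extension, then infinitely many of its residual quotients are at least $\varepsilon/(48\Lambda)$. Otherwise $\tau$ is eventually constant for this chain, and infinitely many quotients exceed a fixed $\vartheta>0$. By Lemma 2.2(i), errors and residual norms agree up to the factor $2\Lambda$. Hence no chain converges superlinearly.

The initial errors of the chains tend to zero as $i\to\infty$. Thus (iii) fails for $K$, and $\|K\|\le40\Lambda^2\tau_0$ can be made arbitrarily small. ∎
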